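# A direct proof of CVaR concentration for unbounded rewards, with application to risk-aware bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Risk-aware bandit algorithms need reliable estimates of the Conditional Value at Risk (CVaR), often from heavy-tailed samples. Kagrecha, Nair and Jagannathan (2019) proposed a truncation-based estimator for this purpose. Their main result is an exponential concentration inequality for it, under a bound on one moment of order $p>1$.

In this paper, we give a one-page proof of that inequality, with the same estimator, hypotheses and constants. The proof bounds each tail of the error by the larger of two i.i.d. sums and applies Bernstein's inequality. It uses no conditioning, no quantile estimate, and no CVaR inequality for bounded variables. It also accounts for the ties created by truncation, which the original argument leaves untreated. Separately, we give a short proof of the bounded case with better constants, and derive the error bounds for best arm identification.

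## 1 Introduction

In a risk-aware multi-armed bandit (MAB) problem, an arm is judged partly by its worst outcomes. A common measure of these is the CVaR, the average loss over the worst $\beta$-fraction of cases. Its natural estimator averages the largest samples. Which samples are largest depends on the whole data set, so inequalities for independent sums do not apply directly.

Kagrecha, Nair and Jagannathan [1] handle heavy tails by first projecting every sample onto an interval $[-b,b]$. Their main result [1, Theorem 2] is a concentration inequality for the resulting estimator, on which their bandit guarantees rest. They deduce it from an inequality for bounded variables, and that inequality takes most of the work. Its proof conditions on the number of samples above the true quantile. It then treats the two tails separately, splits each into several ranges, and tunes the splitting points numerically.

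The main contribution of this paper is a direct proof of [1, Theorem 2], based on one observation. The samples above the empirical quantile and the samples above the true quantile form nested sets. Replacing the first set by the second therefore costs at most $b$ times the difference of their sizes. Up to rounding and ties, this difference is a centered i.i.d. sum, so it can be merged with the main term *before* any probability is estimated. A single Bernstein calculation then gives the stated constants for both tails.

We review earlier work and fix notation below. Section 2 states the concentration results, Section 3 applies them to bandits, and Section 4 concludes. Proofs are in the appendices. **Appendix B is the complete proof of the main theorem**, and it is independent of the other appendices.

**Related Literature**

For bounded variables, the proof in [1] refines the work of Brown [2] and Wang and Gao [3]. Wang, Kallus and Sun [4, Appendix C] point out the casework in [1, 3] and its apparent reliance on continuity. They give a simpler proof using the quantile integral formula for the CVaR and uniform order statistics. Mansouri [5] obtains the same rate, with unspecified constants, from a relative Bernstein inequality that is uniform over thresholds. The Dvoretzky–Kiefer–Wolfowitz approach of Thomas and Learned-Miller [6] is short, but it gives an exponent of order $n\beta^2$ where [1] requires $n\beta$. To obtain the main theorem of [1] from a bound for the CVaR of the empirical law, one must still handle bias, rounding and ties.

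Two lines of work are closest to ours.

- Kolla et al. [7] and Prashanth, Jagannathan and Kolla [8] also replace the empirical quantile by the true one, and bound the remainder using the number of samples between the two. They then invoke concentration of the empirical quantile, which brings in distribution dependent constants. We keep the replacement and absorb the remainder into the main sum.
- Mhammedi, Guedj and Williamson [9] reduce one tail of the CVaR error to mean estimation, using the population tail weights and an auxiliary estimator. Our Appendix A uses the same weights without the auxiliary estimator. Its bound on the other tail is Brown's argument [2].

The truncation bias estimate and the truncated mean are standard [1, 10]. The union bound for successive rejects is due to Audibert, Bubeck and Munos [11].

**Preliminaries**

Fix $\alpha\in(0,1)$, and write $\beta=1-\alpha$ and $[z]^+=\max(z,0)$. The Value at Risk and the CVaR of an integrable loss $X$ are

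$$
v_\alpha(X)=\inf\{\xi:\mathbb P(X\le \xi)\ge\alpha\},\qquad 
c_\alpha(X)=v_\alpha(X)+\frac1\beta\,\mathbb E[X-v_\alpha(X)]^+ .
$$

We use the two conditions of [1].

- **C1.** $X$ is continuous, and its distribution function is strictly increasing on its support.
- **C2.** $\mathbb E|X|^p<B$, where $p>1$ and $B<\infty$.

From **C1** we need only that $X$ has no atoms. In that case the definitions give

$$
\mathbb P(X\ge v_\alpha(X))=\beta,\qquad \beta\, c_\alpha(X)=\mathbb E\big[X\,\mathbf 1\{X\ge v_\alpha(X)\}\big]. \tag{1}
$$

Our upper bounds use one outside result.

**Bernstein's inequality** [12, Theorem 2.9 and (2.10)]. *Let $W_1,\dots,W_n$ be i.i.d. copies of $W$, where $|W|\le a$ and $\mathbb EW^2\le s$. For $z>0$,*

$$
\mathbb P\Big(\sum_{i=1}^n(W_i-\mathbb EW)\ge z\Big)\le\exp\Big(-\frac{z^2}{2ns+2az/3}\Big). \tag{2}
$$

## 2 CVaR Concentration

Let $X_1,\dots,X_n$ be i.i.d. copies of $X$, sorted as $X_{[1]}\ge\dots\ge X_{[n]}$. The estimator used in [1] is

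$$
\hat c_{n,\alpha}(X)=\frac1{n\beta}\sum_{i=1}^n X_i\,\mathbf 1\{X_i\ge X_{[\lfloor n\beta\rfloor]}\}.
$$

When $n\beta<1$ this formula is undefined, and we set the estimator to zero. Other papers use the CVaR of the empirical law, which in the form of Rockafellar and Uryasev [13] is

$$
\tilde c_{n,\alpha}(X)=\min_{t\in\mathbb R}\Big\{t+\frac1{n\beta}\sum_{i=1}^n[X_i-t]^+\Big\}.
$$

Without ties, the two differ only by a rounding term. We begin with the bounded case for comparison with [1], although our proof of the main theorem does not use it.

**Theorem 1.** *Let $|X|\le b$ and $\varepsilon>0$. Then*

$$
\mathbb P\big(|\tilde c_{n,\alpha}(X)-c_\alpha(X)|\ge\varepsilon\big)\le 3\exp\Big(-n\beta\,\frac{(\varepsilon/b)^2}{8+\frac43\,\varepsilon/b}\Big).
$$

*If $X$ has no atoms, the same bound holds for $\hat c_{n,\alpha}(X)$ with prefactor $5$.*

The proof is in Appendix A. The corresponding bound in [1, Theorem 1] has prefactor $6$ and denominator $10+1.6\,\varepsilon/b$. It is stated there for $\hat c_{n,\alpha}$ and all bounded $X$, but some restriction on atoms is necessary. For example, if $X\equiv b$ and $n\beta\ge1$, then $\hat c_{n,\alpha}(X)=b/\beta$ while $c_\alpha(X)=b$.

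For unbounded $X$, the truncation-based estimator of [1] is

$$
\hat c^{(b)}_{n,\alpha}(X)=\hat c_{n,\alpha}(X^{(b)}),\qquad X^{(b)}=\min(\max(-b,X),b).
$$

The variable $X^{(b)}$ can have atoms at $\pm b$, so ties need attention even under **C1**. We prove the main theorem for the estimator exactly as defined, with every tied sample counted.

**Theorem 2** (main theorem of [1]). *Let $X$ satisfy **C1** and **C2**, let $\Delta>0$, and let*

$$
b>\max\Big(\frac\Delta2,\ |v_\alpha(X)|,\ \Big[\frac{2B}{\Delta\beta}\Big]^{\frac1{p-1}}\Big). \tag{3}
$$

*Then*

$$
\mathbb P\big(|\hat c^{(b)}_{n,\alpha}(X)-c_\alpha(X)|\ge\Delta\big)\le 6\exp\Big(-n\beta\,\frac{\Delta^2}{48b^2}\Big). \tag{4}
$$

*Moreover, each of the two tails has probability at most half of this bound.*

The proof is in Appendix B. Ties require no extra hypothesis. Those at $b$ only bring the selected set of samples closer to the true tail. Those at $-b$ are paid for by the moment bound that already controls the bias.

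The bound (4) also holds for $\tilde c_{n,\alpha}(X^{(b)})$. For that estimator neither **C1** nor $b>\Delta/2$ is needed (Appendix A.2).

## 3 Consequences for risk-aware, distribution oblivious MAB algorithms

Consider $K$ arms whose losses $X(1),\dots,X(K)$ satisfy **C1** and **C2** with common $p$ and $B$. Given weights $\xi_1,\xi_2>0$ and $T$ pulls, the learner seeks the minimizer of $\xi_1\mathbb E X(i)+\xi_2c_\alpha(X(i))$. Let $0<\Delta[2]\le\dots\le\Delta[K]$ be the suboptimality gaps, and let $p_e$ be the probability of returning a wrong arm.

### 3.1 Algorithms

The algorithms are those of [1]. Fix $q_m\in(0,1)$ and $q_c\in(0,1/2)$. An arm with samples $X_1,\dots,X_n$ receives the score

$$
\frac{\xi_1}{n}\sum_{j=1}^nX_j\mathbf 1\{|X_j|\le n^{q_m}\}+\xi_2\,\hat c^{(n^{q_c})}_{n,\alpha}(X).
$$

*Uniform exploration* draws $\lfloor T/K\rfloor$ samples per arm and returns the arm with the lowest score.

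*Successive rejects* runs phases $\ell=1,\dots,K-1$. In phase $\ell$ it brings each surviving arm to

$$
n_\ell=\Big\lceil\frac{T-K}{\overline{\log}(K)\,(K+1-\ell)}\Big\rceil
$$

samples and discards the arm with the highest score. Here $\overline{\log}(K)=\frac12+\sum_{i=2}^K\frac1i$.

### 3.2 Performance evaluation

Put $\bar B=B^{\min(1,2/p)}$, and define

$$
F(n,\Delta)=2\exp\Big(-n^{1-q_m}\frac{\Delta}{16\xi_1}\Big)+6\exp\Big(-n^{1-2q_c}\frac{\beta\Delta^2}{768\xi_2^2}\Big),
$$

$$
n^*(\Delta)=\max\bigg(\Big(\frac{12\xi_1\bar B}{\Delta[2]}\Big)^{\frac1{q_m\min(p-1,1)}},\Big(\frac{8\xi_2B}{\beta\Delta[2]}\Big)^{\frac1{q_c(p-1)}},\Big(\frac{B}{\min(\alpha,\beta)}\Big)^{\frac1{q_cp}},\Big(\frac{\Delta}{8\xi_2}\Big)^{\frac1{q_c}}\bigg).
$$

**Theorem 3.** *If $\lfloor T/K\rfloor>n^*(\Delta[2])$, then uniform exploration satisfies*

$$
p_e\le (K-1)\,F(\lfloor T/K\rfloor,\Delta[2]).
$$

**Theorem 4.** *If $T>K+K\,\overline{\log}(K)\,n^*(\Delta[K])$, then successive rejects satisfies*

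$$
p_e\le\sum_{i=2}^K(K+1-i)\,F\Big(\frac{T-K}{i\,\overline{\log}(K)},\,\Delta[i]\Big).
$$

Both are proved in Appendix C. They give the error bounds of [1, Theorems 3 and 4], with three adjustments.

First, we keep the rounding in $\lfloor T/K\rfloor$, which [1] suppresses.

Second, the first entry of $n^*$ has $\bar B$ in place of $B$. This enlarges the entry only when $p>2$ and $B<1$. In that regime [1, Theorem 3] can fail as printed (Appendix C.2).

Third, the last entry of the threshold in Theorem 4 has $\Delta[K]$ where [1] has $\Delta[2]$. The reason is that the argument, here as in [1], applies Theorem 2 at every gap, so the first condition in (3) must hold for the largest one. If the score uses $\tilde c_{n,\alpha}$, this entry can be deleted.

## 4 Concluding Remarks

The inequality (4) needs no information about the location of the empirical quantile. It is enough to count the samples on which the empirical and true thresholds disagree. The effective sample size $n\beta$ appears because the summands in the proof vanish outside an event of probability at most $2\beta$. We have not tried to optimize the constants.

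---

In Appendices A and B we write $m=n\beta$, $k=\lfloor m\rfloor$, $v=v_\alpha(X)$ and $c=c_\alpha(X)$.

## A The Bounded Case (Proof of Theorem 1)

### A.1 Proof of the inequality

Let $\Phi(t)=t+\frac1m\sum_i[X_i-t]^+$. This function decreases to the left of $-b$ and increases to the right of $b$, so $\tilde c_{n,\alpha}=\min_{[-b,b]}\Phi$.

Define $I=g(X)$ and $I_i=g(X_i)$, where $g=1$ above $v$, $g=0$ below $v$, and $g(v)\in[0,1]$ is chosen so that $\mathbb EI=\beta$. This is possible because $\mathbb P(X>v)\le\beta\le\mathbb P(X\ge v)$. The affine function

$$
L(t)=t+\frac1m\sum_i(X_i-t)I_i
$$

satisfies $L\le\Phi$ and $L(v)=\Phi(v)$. Hence

$$
\min\{L(-b),L(b)\}\le\tilde c_{n,\alpha}\le L(v).
$$

The mean $\mathbb EL(t)=\mathbb E[XI]/\beta$ does not depend on $t$, so it equals $\mathbb E\Phi(v)=c$. For $|t|\le b$, the variable $(X-t)I$ is bounded by $2b$ in absolute value and has second moment at most $4b^2\beta$. Apply (2) with $z=m\varepsilon$ to the upper tail of $L(v)$ and to the lower tails of $L(\pm b)$. This proves the first claim.

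Now suppose that $X$ has no atoms. Almost surely $\hat c_{n,\alpha}=\frac1m\sum_{i\le k}X_{[i]}\in[-b,b]$. The slope of $\Phi$ changes sign at $X_{[k+1]}$, so

$$
|\tilde c_{n,\alpha}-\hat c_{n,\alpha}|=\frac{m-k}{m}\,|X_{[k+1]}|\le\frac bm .
$$

Put $u=\varepsilon/b$ and $D=8+4u/3$. If $u>2$ the event has probability zero, and if $u\le2$ and $mu\le1$ the claimed bound exceeds $1$. Otherwise, the first claim at $\varepsilon-b/m$ gives the bound

$$
3e^{-(mu-1)^2/(mD)}\le3e^{1/2}e^{-mu^2/D}\le5e^{-mu^2/D}.\qquad\blacksquare
$$

### A.2 The bound (4) for the CVaR of the empirical law

Assume **C2** and the last two conditions in (3). Since $|v|<b$, we have $v_\alpha(X^{(b)})=v$. Therefore

$$
0\le c-c_\alpha(X^{(b)})=\frac{\mathbb E[X-b]^+}{\beta}\le\frac{B}{\beta b^{p-1}}<\frac\Delta2 .
$$

Apply Theorem 1 to $X^{(b)}$ with $\varepsilon=\Delta/2$. A deviation larger than $2b$ is impossible, and for $\varepsilon\le2b$ the denominator is below $12$. So (4) holds for $\tilde c_{n,\alpha}(X^{(b)})$, with prefactor $3$.

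## B The Heavy-Tailed Case (Proof of Theorem 2)

Write $\hat c=\hat c^{(b)}_{n,\alpha}(X)$ and $u=\Delta/(2b)<1$, and fix a sign $\sigma\in\{-1,1\}$. We must show that

$$
\mathbb P\big(\sigma(\hat c-c)\ge\Delta\big)\le3e^{-mu^2/12}.
$$

The right side exceeds $1$ when $mu\le1$, so assume $mu>1$. In particular $k\ge1$.

Let $Y_i=X_i^{(b)}$, and define

$$
I_i=\mathbf 1\{Y_i\ge v\},\qquad J_i=\mathbf 1\{Y_i\ge Y_{[k]}\},\qquad H_i=\mathbf 1\{Y_i=-b\}.
$$

Denote their sums by $N_I,N_J,N_H$, and let $Y,I,H$ be the corresponding functions of $X$. Since $-b<v<b$, we have

$$
I=\mathbf 1\{X\ge v\},\qquad IH=0,\qquad XI=YI+[X-b]^+ .
$$

By (1) and the definition of $\hat c$,

$$
\mathbb EI=\beta,\qquad mc=n\,\mathbb E[YI]+n\,\mathbb E[X-b]^+,\qquad m\hat c=\sum_iY_iJ_i. \tag{5}
$$

**Replacing the threshold.** Almost surely,

$$
|N_J-N_I|\le|N_I-k|+N_H .
$$

If $N_J\le N_I$, this follows from $N_J\ge k$. If $N_J>N_I$, then $Y_{[k]}<v<b$. The $X_i$ are almost surely distinct, so a tie at $Y_{[k]}$ can then occur only at $-b$. Hence $N_J\le k+N_H$, and the inequality again follows.

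The sets $\{i:I_i=1\}$ and $\{i:J_i=1\}$ are nested, so $I_i\ne J_i$ for exactly $|N_J-N_I|$ indices. Since $|Y_i|\le b$ and $|m-k|<1$,

$$
\Big|\sum_iY_iJ_i-\sum_iY_iI_i\Big|\le b\,|N_I-m|+bN_H+b. \tag{6}
$$

**Bounding the cost of truncation.** By **C2** and (3),

$$
\rho:=\mathbb E[X-b]^++b\,\mathbb EH\ \le\ \mathbb E\big[|X|\,\mathbf 1\{|X|\ge b\}\big]\ \le\ \frac B{b^{p-1}}\ <\ \beta bu. \tag{7}
$$

In particular, $\mathbb EH<\beta$.

**Merging the sums.** Set $W^\pm=(\sigma Y\pm b)I+bH$. From (5), (6) and $|x|=\max(x,-x)$,

$$
\begin{aligned}
\sigma m(\hat c-c)&\le\sigma\sum_i\big(Y_iI_i-\mathbb E[YI]\big)+b\,|N_I-m|+b\,(N_H-n\mathbb EH)+n\rho+b\\
&=\max_\pm\sum_i\big(W_i^\pm-\mathbb EW^\pm\big)+n\rho+b .
\end{aligned}
$$

We have $m\Delta=2mbu$, and $n\rho<mbu$ by (7). So if $\sigma(\hat c-c)\ge\Delta$, one of the two centered sums is at least $b(mu-1)$.

Because $IH=0$,

$$
|W^\pm|\le2b,\qquad \mathbb E(W^\pm)^2\le4b^2\,\mathbb EI+b^2\,\mathbb EH\le5b^2\beta .
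$$

Bernstein's inequality (2) now gives

$$
\mathbb P\big(\sigma(\hat c-c)\ge\Delta\big)\le2\exp\Big(-\frac{(mu-1)^2}{10m+\frac43(mu-1)}\Big)\le2\exp\Big(-\frac{(mu-1)^2}{12m}\Big)\le2e^{u/6}e^{-mu^2/12}.
$$

Finally, $2e^{1/6}<3$ and $mu^2/12=n\beta\Delta^2/(48b^2)$. Adding the bounds for $\sigma=\pm1$ gives (4). $\blacksquare$

## C Error Bounds for the Bandit Algorithms (Proof of Theorems 3 and 4)

### C.1 Proof of the bounds

**The truncated mean.** Let $r=\min(p,2)$, so that $\mathbb E|X|^r\le\bar B$ by Jensen's inequality. Suppose that $b^{r-1}>3\bar B/\delta$, and put $Z=X\mathbf 1\{|X|\le b\}$. Then

$$
|\mathbb EZ-\mathbb EX|\le\bar Bb^{1-r}<\delta/3,\qquad \mathbb EZ^2\le\bar Bb^{2-r}<b\delta/3 .
$$

Applying (2) with $z=2n\delta/3$ gives, for each sign $\sigma$,

$$
\mathbb P\Big(\sigma\Big(\frac1n\sum_iZ_i-\mathbb EX\Big)\ge\delta\Big)\le e^{-2n\delta/(5b)}\le e^{-n\delta/(4b)}. \tag{8}
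$$

**Comparing two arms.** Regard all samples as drawn in advance. Let $\Delta\ge\Delta[2]$ and $n>n^*(\Delta)$, and fix an arm whose gap is at least $\Delta$. We claim that, after $n$ samples each, its score is at most that of the optimal arm with probability at most $F(n,\Delta)$.

On that event, one of four one-sided deviations occurs. Either one of the two mean estimates errs by at least $\Delta/(4\xi_1)$, or one of the two CVaR estimates errs by at least $\Delta/(4\xi_2)$, in each case in the unfavourable direction.

The first entry of $n^*$ lets us apply (8) with $b=n^{q_m}$ and $\delta=\Delta/(4\xi_1)$. For the CVaR, note that $\mathbb P(|X|\ge|v_\alpha(X)|)\ge\min(\alpha,\beta)$, so Markov's inequality gives $|v_\alpha(X)|^p\le B/\min(\alpha,\beta)$. The other three entries of $n^*$ therefore give (3) with $b=n^{q_c}$ and accuracy $\Delta/(4\xi_2)$. The four one-sided bounds from (8) and Theorem 2 add up to $F(n,\Delta)$, which proves the claim.

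**Union bounds.** Theorem 3 follows by applying the claim to each of the $K-1$ suboptimal arms with $\Delta=\Delta[2]$.

For Theorem 4, suppose that the optimal arm is discarded in phase $\ell$. At least one of the $\ell$ worst arms is still present. Its gap is at least $\Delta[K+1-\ell]$, and its score is at most that of the optimal arm. The hypothesis on $T$ gives $n_\ell>n^*(\Delta[K])$, so

$$
p_e\le\sum_{\ell=1}^{K-1}\ell\,F(n_\ell,\Delta[K+1-\ell]).
$$

Substitute $i=K+1-\ell$ and use that $F$ decreases in its first argument. $\blacksquare$

### C.2 Why the threshold uses $\bar B$

Take $K=2$, $T=2n$, $q_m=q_c=1/4$, $\xi_1=1$ and $\xi_2=n^{-1/2}$, with $n>16$. Let the first arm be uniform on $[0,1/4]$, and let the second have the same law shifted by $n^{-1/2}$. Then $\Delta[2]=n^{-1/2}(1+n^{-1/2})$, and **C2** holds with $B=2^{-p}$ for every $p>1$.

For $p$ large enough, the threshold computed with $B$ in place of $\bar B$ is below $1$. The bound of [1, Theorem 3] would then force $p_e\to0$ as $n\to\infty$. However, no sample is truncated, and the CVaR terms change the difference of the scores by at most $n^{-1/2}$. The difference of the sample means has expectation $n^{-1/2}$ and standard deviation of the same order. By the central limit theorem, $p_e$ stays bounded away from zero.
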